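\documentclass[11pt, reqno]{amsart}
\usepackage{a4, amssymb, amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Approximation by eigenvalues of a growing band matrix]{On the approximation of an energy by the eigenvalues of a growing Gaussian band matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One infinite array of real Gaussian variables determines a whole sequence of periodic band matrices $H^N$, of size $2N+1$ and band width of order $N^\alpha$, with $0<\alpha<1$. We ask how close the spectra of this single sequence come to a fixed energy $E\in(-2,2)$. We prove that, almost surely, $\dist(E,\sigma(H^N))\le N^{-\nu}$ holds infinitely often if $\nu<1+\min(2\alpha,1)$, and finitely often if $\nu>1+\min(2\alpha,1)$. Thus the exponent of the localization length, and the transition at $\alpha=\frac12$, can be read from the eigenvalue nearest to $E$ in one sample. For $\frac12<\alpha<1$, we obtain an exact test of Khinchin type: the distance is at most $\delta_N$ infinitely often if and only if $\sum N\delta_N=\infty$. We also compute the Hausdorff dimension of the sets of better approximable energies in $(-2,2)$. The proofs use the delocalization results of Erd\H{o}s and Riabov, and an adaptation of Drogin's localization argument to bands with a sharp cutoff. For non-periodic matrices, we prove only the upper bound on the exponent.
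\end{abstract}

\maketitle
\tableofcontents

\section{Growing band matrices: The question and the main results}\label{sec:intro}

Let $\omega_{xy}=\omega_{yx}$, for $x,y\in\Z$, be standard real Gaussian variables, independent up to symmetry, and fix $0<\alpha<1$. For $N\ge1$, put
$$
n:=2N+1,\qquad L:=\lfloor N^\alpha\rfloor,\qquad W:=2L+1 .
$$
We view $\{-N,\dots,N\}$ as a ring with periodic distance $|x-y|_n$, and we call the place where $N$ is joined to $-N$ the \emph{seam}. The periodic random band matrix (RBM) is
\begin{equation}\label{eq:model}
H^N_{xy}:=W^{-1/2}\,\omega_{xy}\,\one\{|x-y|_n\le L\},\qquad -N\le x,y\le N .
\end{equation}
The non-periodic RBM $H^N_\circ$ is defined with $|x-y|$ in place of $|x-y|_n$.

Hislop and Krishna \cite{hk} studied, for these matrices, the number $\xi^N_{\omega,E}[I]$ of eigenvalues in $E+I/N$ and its limit points in distribution. All the matrices are cut from the same array, so one can also freeze $\omega$ and follow the sequence itself. How fast can the window around $E$ shrink and still contain an eigenvalue for infinitely many $N$? We measure this by
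\begin{equation}\label{eq:nu}
d_N(E):=\dist(E,\sigma(H^N)),\qquad
\nu(E):=\limsup_{N\to\infty}\frac{\log(1/d_N(E))}{\log N}.
\end{equation}
This is the irrationality exponent of $E$, with the eigenvalues of $H^N$ in place of the fractions with denominator $N$.

\subsection{Earlier work}

The behavior of an RBM of one given size is now well understood. The localization method of Schenker \cite{schenker} was improved in \cite{psss,cs,cpss}, and Drogin \cite{drogin} reached the localization length $W^2$ for block tridiagonal models. Poisson limit points were obtained in \cite{hk} for $\alpha<\frac17$. Fan and Zou \cite{fz} proved Poisson statistics for the Gaussian block model when $W^2\log N\ll N$. For $\alpha>\frac12$, delocalization and Wigner--Dyson statistics are due to Yau and Yin \cite{yy} and, for general variance profiles and real entries, to Erd\H{o}s and Riabov \cite{er}.

These theorems do not determine $\nu(E)$, which depends on the joint law of the matrices and on distances far below the level spacing. The Wegner estimate of \cite{psss} and the Borel--Cantelli lemma give $\nu(E)\le2$, whatever the value of $\alpha$.

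The closest work known to us is that of Sodin \cite{sodin}. He proved a Jarn\'{\i}k-type theorem on the approximation of real numbers by the eigenvalues of a one-dimensional random Schr\"odinger operator. In that setting, the localization length does not grow and there is no transition. Almost sure laws for the largest eigenvalue of nested mean-field matrices go back to Paquette and Zeitouni \cite{pz}. We are not aware of any previous study of \eqref{eq:nu} for RBM.

\subsection{A heuristic count of the eigenvalues}

The matrices with $T\le N<2T$ have about $T^2$ eigenvalues altogether. When $\alpha<\frac12$, most of these are near repetitions. While $L$ is constant, the step from $N$ to $N+1$ changes the matrix only at the seam, so only about $W^2$ localized eigenvalues should move. All eigenvalues may move when $L$ jumps, but this happens only about $T^\alpha$ times. The union of the spectra should therefore have about
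$$
T\cdot T^{2\alpha}+T^{\alpha}\cdot T\approx T^{1+2\alpha}
$$
distinguishable points. When $\alpha>\frac12$, every eigenvalue should move at every step. Our results confirm this picture at each fixed bulk energy.

\subsection{Results}

We set $\nu_\alpha:=1+\min(2\alpha,1)$.

\begin{theorem}\label{thm:main}
Let $H^N$ be the periodic Gaussian RBM \eqref{eq:model}, with $0<\alpha<1$. For every $E\in(-2,2)$, almost surely, $\nu(E)=\nu_\alpha$.
\end{theorem}

In the notation of \cite{hk}, let $I_N=[-N^{-\gamma},N^{-\gamma}]$. Then $\xi^N_{\omega,E}[I_N]$ is nonzero infinitely often if $\gamma<\min(2\alpha,1)$, and is eventually zero if $\gamma>\min(2\alpha,1)$.

Before giving more precise statements, we list the known estimates that we use. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $q$, its probability is at least $1-N^{-q}$ for large $N$. The constants $c,C>0$ do not depend on $N$, and $N$ is always taken large.

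\begin{enumerate}
\item \textbf{Wegner estimate [W]} \cite[Theorem 2]{psss}. Let $H$ be the restriction of $H^N$ to an arc, or of $H^N_\circ$ to an interval, with $M$ sites, $L\le M\le n$. For every interval $I$,
$$
\E\{\Tr\one_I(H)\}\le CM|I| .
$$

\item \textbf{Local law [L]} \cite[Theorem 3.3 and Proposition 2.8]{er}. Let $H$ be the periodic Gaussian RBM of band width $W$ on a ring of $M$ sites, with $W\le M\le W^{2-c}$. Fix $E\in(-2,2)$ and $\epsilon,q>0$. Let $M^{-1+\epsilon}\le\eta\le1$, $z=E+i\eta$, and $\ell_\eta=\min(W\eta^{-1/2},M)$. Then w.o.p., for all $x,y$,
$$
\big|(H-z)^{-1}_{xy}-m_{sc}(z)\delta_{xy}\big|^2\le\frac{W^\epsilon}{\ell_\eta\eta}\Big(1+\frac{|x-y|_M}{\ell_\eta}\Big)^{-q},
$$
where $m_{sc}$ is the Stieltjes transform of the semi-circle law.

\item \textbf{Quantum unique ergodicity [Q]} \cite[Sections 3 and 12]{er}. Let $\alpha>\frac12$ and $\kappa>0$, and let $(\lambda_j,\psi_j)$ be the normalized eigenpairs of $H^N$. Then w.o.p., for all $x$ and all $\lambda_i,\lambda_j\in[-2+\kappa,2-\kappa]$,
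$$
\Big|\frac nW\sum_{|y-x|_n\le L}\psi_i(y)\psi_j(y)-\delta_{ij}\Big|\le N^{-c}.
$$

\item \textbf{Universality [U]} \cite[Sections 3 and 15]{er}. For $\alpha>\frac12$ and $E\in(-2,2)$, the rescaled correlation functions of $H^N$ at $E$ converge weakly to their GOE limits.
\end{enumerate}

\begin{remarks}
\begin{enumerate}
\item The theorem of \cite{psss} gives [W] because $H$ is, in law, the sum of a fixed multiple of a block diagonal GOE matrix, with blocks of sizes between $L/2$ and $L$, and an independent matrix.
\item Estimate [Q] comes from the two-resolvent local law of \cite{er} for the traceless observable $W^{-1}\one_{\{|\cdot-x|_n\le L\}}-n^{-1}$. The error obtained there is $N^\epsilon\sqrt n/W$. We use [Q] and [U] only in section \ref{sec:test}.
\item We also use the standard fact that all the matrices above have norm at most $C$, w.o.p. It follows by bounding the blocks of size $L$ separately.
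\end{enumerate}
\end{remarks}

Theorem \ref{thm:main} is a consequence of the next three theorems. The first one bounds the size of the union of the spectra.

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le\frac12$ and $q>0$. For large $T$, uniformly in $|E|\le2$ and $\delta>0$,
\begin{equation}\label{eq:upper}
\P\Big\{\min_{T\le N<2T}d_N(E)\le\delta\Big\}\le C\delta\,T^{\nu_\alpha}(\log T)^3+T^{-q}.
\end{equation}
Consequently, for each such $E$, almost surely $d_N(E)\ge N^{-1-2\alpha}(\log N)^{-5}$ for all large $N$. The same statements hold for $H^N_\circ$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le\frac12$, $E\in(-2,2)$, and $\nu<1+2\alpha$. For the periodic matrices, almost surely, $d_N(E)\le N^{-\nu}$ for infinitely many $N$.
\end{theorem}

Above the transition, there is an exact criterion. It requires no monotonicity.

\begin{theorem}\label{thm:test}
Let $\frac12<\alpha<1$ and $E\in(-2,2)$, and let $\delta_N\ge0$ be any deterministic sequence. For the periodic matrices,
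$$
\P\{d_N(E)\le\delta_N\text{ for infinitely many }N\}=
\begin{cases}0&\text{if }\sum_N N\delta_N<\infty,\\ 1&\text{if }\sum_N N\delta_N=\infty.\end{cases}
$$
\end{theorem}

By Theorem \ref{thm:upper}, this criterion is false for every $0<\alpha<\frac12$. Finally, we describe the exceptional energies of a given sample.

\begin{corollary}\label{cor:dim}
For the periodic matrices with $0<\alpha<1$, almost surely, for all $\nu\ge\nu_\alpha$,
$$
\dim_H\{E\in(-2,2)~|~\nu(E)\ge\nu\}=\frac{\nu_\alpha}{\nu}.
$$
\end{corollary}

We expect the same results for $H^N_\circ$, but we have proved only $\nu(E)\le\nu_\alpha$ in that case. Our lower bounds need local information at the place where the matrix grows. The results of \cite{er} do not apply at a free end, where the variances in a row do not sum to one.

\subsection{Outline of the proofs}

We use the filtration
$$
\F_N:=\sigma(\omega_{xy}~|~-N\le x,y\le N-1).
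$$
The matrix $H^N$ is $\F_{N+1}$-measurable. Its row $N$ is independent of $\F_N$, and the remaining minor is $\F_N$-measurable. We write $P$ for the projection onto the $2L$ sites with $0<|y-N|_n\le L$, and $v:=PH^Ne_N$ for the off-diagonal part of this row.

Both lower bounds rely on L\'evy's form of the Borel--Cantelli lemma \cite[Chapter VII]{doob}: if $0\le Z_k\le C$ and $Z_k$ is $\mathcal G_{k+1}$-measurable for a filtration $(\mathcal G_k)$, then, almost surely, $\sum Z_k$ and $\sum\E\{Z_k|\mathcal G_k\}$ converge or diverge together.

\begin{enumerate}
\item For $\alpha\le\frac12$, the expected number of eigenvalues near $E$ counts each immobile eigenvalue many times. We therefore weight each eigenvalue by its sensitivity to the newest row. A rotation argument, which Kane \cite{kane} used for Gaussian surface areas, bounds the weighted count from above. For the bound from below, we compare a neighborhood of the seam with a ring of length slightly less than $W^2$, and we use the randomness of the trace to reach scales below the level spacing. These two devices appear in \cite{fz} for the density of states.

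\item For $\alpha>\frac12$, the reciprocal of the Green's function at the site $N$ is a quadratic polynomial in $v$. We show that it is indefinite, with coefficients of order one, so that the newest row alone can put an eigenvalue near $E$.

\item The upper bound needs localization at the scale $W^2$. The theorem of \cite{drogin} does not cover \eqref{eq:model}, whose off-diagonal blocks are triangular. We follow the fluctuation method of \cite{schenker,cpss} with Drogin's rank one deformation, and add a congruence that restores the triangular shape.
\end{enumerate}

\subsection{Contents}

Theorems \ref{thm:lower} and \ref{thm:test} are proved in sections \ref{sec:lower} and \ref{sec:test}. Section \ref{sec:upper} derives Theorem \ref{thm:upper} and Corollary \ref{cor:dim} from a localization bound, which is proved in section \ref{sec:loc}.

\section{Eigenvalues that move with the seam, for $\alpha\le\frac12$}\label{sec:lower}

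We fix $E\in(-2,2)$ and $0<\epsilon<\frac1{100}$, and define the scales
$$
M:=2\lfloor W^{2-4\epsilon}\rfloor+1,\quad \eta:=W^{-2+10\epsilon},\quad \eta_1:=W^{5\epsilon}\eta,\quad \rho:=W^{-4\epsilon},\quad \delta:=\frac{\eta_1}{\rho N}.
$$
Then $M=o(N)$ and $\delta=W^{-2+19\epsilon}/N\le\eta$.

Let $\Lambda$ be the arc of $M$ sites centered at $N$. The restriction $H_\Lambda$ of $H^N$ has the law of a non-periodic RBM. The Schur complement of $H^N-E$ onto $\Lambda$ has the form
$$
Q=H_\Lambda-E-\Sigma,
$$
where $\Sigma$ is real, symmetric, and supported on the $L$ first and $L$ last sites of $\Lambda$. The matrix $\Sigma$ is $\F_N$-measurable, and $H_\Lambda$ is independent of the pair $(\Sigma,\F_{N-M})$.

Since the diagonal of $H_\Lambda$ has a density, the spectrum of $Q$ is almost surely simple. We denote its normalized eigenpairs by $(t_j,\phi_j)$, and define
$$
w_j:=\frac{|\phi_j(N)|\,\|P\phi_j\|}{\sqrt W},\qquad
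\mu(I):=\sum_{t_j\in I}w_j,\qquad
Z_N:=\min\Big\{1,\frac{\mu([-\delta,\delta])}{20\eta_1}\Big\}.
$$
As $Q^{-1}$ is a submatrix of $(H^N-E)^{-1}$, we have
\begin{equation}\label{eq:Zimplies}
Z_N>0\quad\Longrightarrow\quad d_N(E)\le\delta .
\end{equation}

\begin{lemma}\label{lem:above}
Almost surely, $\E\{\mu([-\delta,\delta])\,|\,\F_N\}\le\delta$. Hence $\E\{Z_N|\F_N\}\le(\rho N)^{-1}$.
\end{lemma}

\begin{proof}
We condition on $\F_N$ and $\omega_{NN}$. Let $\tilde v$ be an independent copy of $v$, and replace $v$ in $Q$ by $v_\theta=v\cos\theta+\tilde v\sin\theta$. For each $\theta$, the pair $(v_\theta,v_\theta')$ has the law of $(v,\tilde v)$. The ordered eigenvalues $t_j(\theta)$ are Lipschitz, and $t_j'=2\phi_j(N)\langle v'_\theta,\phi_j\rangle$ when they are simple. The average of $|t_j'|$ over $v'_\theta$ is $2\sqrt{2/\pi}\,w_j$. Integrating over $\theta\in[0,2\pi)$ and changing variables gives
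$$
4\sqrt{2\pi}\ \E\{\mu([-\delta,\delta])\}
=\E\int_{-\delta}^{\delta}\#\{(j,\theta)~|~t_j(\theta)=t\}\,dt .
$$
Let $Q'$ be $Q$ without the row and column $N$. If $t\notin\sigma(Q')\cup\sigma(Q)$, then $t$ is at most a simple eigenvalue for each $\theta$, and it is an eigenvalue exactly when
$$
Q_{NN}-t-\langle v_\theta,(Q'-t)^{-1}v_\theta\rangle=0 .
$$
The left side is a trigonometric polynomial of degree at most two that does not vanish at $\theta=0$. It has at most four zeros, so the integral is at most $8\delta$.
\end{proof}

\begin{lemma}\label{lem:below}
Almost surely, $\E\{Z_N|\F_{N-M}\}\ge c/N$.
\end{lemma}

\begin{proof}
We fix $\Sigma$ and average over $H_\Lambda$. All the bounds will be uniform in $\Sigma$.

\noindent
1. We close $\Lambda$ into a ring by adding independent corner entries to $H_\Lambda$. This gives a periodic RBM $\widehat H$ on $M$ sites, and we write $\widehat G(\eta')=(\widehat H-E-i\eta')^{-1}$. For $\eta'\in\{\eta,2\eta,\eta_1\}$, we have $\ell_{\eta'}\le W^{2-5\epsilon}$ and $\ell_{\eta'}\eta'\ge W^{5\epsilon}$. By [L], the following event $\mathcal E$ holds w.o.p.: $\|\widehat H\|\le C$, $|\Tr H_\Lambda|\le W^{3/4}$, and, for these three values of $\eta'$,
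\begin{equation}\label{eq:event}
\max_{x,y}|\widehat G_{xy}-m_{sc}\delta_{xy}|\le W^{-2\epsilon},\qquad
\max_{|x-y|_M\ge M/8}|\widehat G_{xy}|\le W^{-20}.
\end{equation}

Let $y$ be within distance $L$ of $N$. Let $\varphi$ be the vector $\widehat Ge_y$, set to zero at distances greater than $M/4$ from $N$. Since $\varphi$ vanishes near the ends of $\Lambda$, on $\mathcal E$ we have
$$
(Q-i\eta')\varphi=(\widehat H-E-i\eta')\varphi=e_y+\mathcal O(W^{-19}).
$$
As $\|(Q-i\eta')^{-1}\|\le W^2$, it follows that
\begin{equation}\label{eq:transfer}
\|(Q-i\eta')^{-1}e_y-\widehat G(\eta')e_y\|\le CW^{-17}.
\end{equation}

\noindent
2. We have $2w_j\le\phi_j(N)^2+\|P\phi_j\|^2/W$. Hence \eqref{eq:event} and \eqref{eq:transfer} give $\int\eta_1(t^2+\eta_1^2)^{-1}d\mu(t)\le2$ on $\mathcal E$, and so
\begin{equation}\label{eq:tail}
\mu([-3\eta_1,3\eta_1])\le20\eta_1,\qquad
\int_{|t|>\eta_1}\frac{\eta\,d\mu(t)}{t^2+\eta^2}\le\frac{4\eta}{\eta_1}=4W^{-5\epsilon}.
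\end{equation}
Put $\Gamma:=\Im\widehat G(\eta)$ and $\zeta:=W^{-1/2}\|P\Gamma e_N\|$. Expanding $P\Im(Q-i\eta)^{-1}e_N$ in eigenvectors, and using the triangle inequality and \eqref{eq:transfer}, we obtain on $\mathcal E$
\begin{equation}\label{eq:zeta}
\int\frac{\eta\,d\mu(t)}{t^2+\eta^2}\ge\zeta-CW^{-17}.
\end{equation}

\noindent
3. We next bound $\zeta$ from below. The inequality
$$
\frac{\eta}{t^2+\eta^2}-\frac12\,\frac{2\eta}{t^2+4\eta^2}\le3\eta\Big(\frac{\eta}{t^2+\eta^2}\Big)^2
$$
and \eqref{eq:event} show that $\sum_y\Gamma_{xy}^2\ge c/\eta$ on $\mathcal E$. By translation invariance, $k(x-y):=\E\{\Gamma_{xy}^2\}$ is a circulant matrix. It is positive semidefinite by the Schur product theorem, and the constant vector is an eigenvector with eigenvalue $\sum_yk(y)\ge c/\eta$. Testing it on the indicator of $L+1$ consecutive sites yields
$$
\sum_{|y|\le L}k(y)\ge\frac{L+1}{M}\sum_yk(y)\ge cW^{1-6\epsilon}.
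$$
Since $k(0)\le C$, we get $\E\{\zeta^2\}\ge cW^{-6\epsilon}$. The complement of $\mathcal E$ is negligible here because $\zeta\le\eta^{-1}$. On $\mathcal E$ we have $\zeta\le W^{-2\epsilon}$, so $\E\{\zeta\one_{\mathcal E}\}\ge c\rho$. With \eqref{eq:tail} and \eqref{eq:zeta}, this gives
\begin{equation}\label{eq:mass}
\E\Big\{\one_{\mathcal E}\int_{|t|\le\eta_1}\frac{\eta\,d\mu(t)}{t^2+\eta^2}\Big\}\ge c\rho .
\end{equation}

\noindent
4. Replacing $H_\Lambda$ by $H_\Lambda-s$ translates $\mu$ and multiplies the Gaussian density by $\exp(Ws\Tr H_\Lambda-WMs^2/2)$. For $|s|\le2\eta_1$, this factor is at least $\frac12$ on $\mathcal E$. By the first bound in \eqref{eq:tail}, the truncation in $Z_N$ has no effect on the translated measure. Thus
$$
\E\{Z_N\}\ge\frac1{40\eta_1}\,\E\{\one_{\mathcal E}\,\mu([s-\delta,s+\delta])\},\qquad|s|\le2\eta_1 .
$$
We integrate against $\eta(s^2+\eta^2)^{-1}ds$, whose total mass is $\pi$. If $|s-t|\le\delta\le\eta$, then $s^2+\eta^2\le3(t^2+\eta^2)$. Therefore \eqref{eq:mass} gives $\E\{Z_N\}\ge c\rho\delta/\eta_1=c/N$.
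\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Starting from a large $N_0$, let $N_{b+1}:=N_b+2M(N_b)$, and set
$$
S_b:=\sum_{N_b\le N<N_{b+1}}\E\{Z_N|\F_N\}.
$$
This variable is $\F_{N_{b+1}}$-measurable. By Lemma \ref{lem:above} and $\alpha\le\frac12$, it is bounded by $CM/(\rho N)\le CW^2/N\le C$. Every $N$ in the sum satisfies $N-M(N)\ge N_{b-1}$, so Lemma \ref{lem:below} gives
$$
\E\{S_b|\F_{N_{b-1}}\}\ge c\sum_{N_b\le N<N_{b+1}}\frac1N .
$$
The right sides have a divergent sum over the even $b$ or over the odd $b$. L\'evy's lemma along that parity shows that $\sum_bS_b=\infty$ almost surely. A second application shows that $\sum_NZ_N=\infty$ almost surely. By \eqref{eq:Zimplies}, we have $d_N(E)\le W^{-2+19\epsilon}/N$ infinitely often, and $\epsilon$ is arbitrarily small.
\end{proof}

\section{The series test, for $\alpha>\frac12$}\label{sec:test}

The convergent case of Theorem \ref{thm:test} follows from [W]. In the divergent case, we may decrease $\delta_N$ so that $N\delta_N\to0$ while the series still diverges.

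Let $H'$ be $H^N$ without the row and column $N$. We write $G=(H^N-E)^{-1}$ and $G'=(H'-E)^{-1}$, and we extend $G'$ by zero at the site $N$. Then $G-G'$ has rank one. We put
$$
F(z):=\frac1{(H^N-z)^{-1}_{NN}}=H^N_{NN}-z-\langle v,(H'-z)^{-1}v\rangle,\qquad F:=F(E).
$$
For $K\ge1$, let $\mathcal A_N(K)\in\F_N$ be the event that
\begin{itemize}
\item[(a)] $PG'P$ has an eigenvalue $\ge W/K$ and an eigenvalue $\le-W/K$;
\item[(b)] $\|G'P\|^2\ge NW/K$;
\item[(c)] $\E\{F^2|\F_N\}\le K^2$;
\item[(d)] $\dist(E,\sigma(H'))\ge2\delta_N$.
\end{itemize}

\begin{lemma}\label{lem:typical}
We have $\lim_{K\to\infty}\liminf_{N\to\infty}\P\{\mathcal A_N(K)\}=1$.
\end{lemma}

\begin{proof}
1. By [W], condition (d) has probability tending to one. So does the bound
\begin{equation}\label{eq:sum}
\sum_j|\lambda_j-E|^{-1}\le n(\log n)^2,
\end{equation}
since $\P\{d_N(E)\le n^{-2}\}\le C/n$ and the terms with $|\lambda_j-E|>n^{-2}$ have total expectation at most $Cn\log n$.

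Let $0\le f\le1$ be a nonzero smooth function supported in $(0,1)$. By [U], the mean and variance of $\sum_jf(\pm n(\lambda_j-E)/R)$ converge to their GOE values. For large $R$, these are at least $cR$ and at most $CR$, respectively. Hence, with probability at least $1-C/R-o(1)$, each of the intervals $(E-R/n,E)$ and $(E,E+R/n)$ contains two eigenvalues.

\noindent
2. Assume these events and [Q], with $\kappa=(2-|E|)/2$. Let $\psi$ be a unit vector in the span of two eigenvectors from the right interval, and let $\varphi$ be its restriction to $\{|y-N|_n\le L\}$. By [Q],
$$
\|\varphi\|^2=\frac Wn(1+o(1)),\qquad
\langle\psi_j,\varphi\rangle=\frac Wn\big(\langle\psi_j,\psi\rangle+\mathcal O(N^{-c})\big)\quad\text{if }|\lambda_j|\le2-\kappa .
$$
The remaining eigenvalues contribute $\mathcal O(\|\varphi\|^2)$ to $\langle\varphi,G\varphi\rangle$. Using \eqref{eq:sum}, we find
\begin{align*}
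\langle\varphi,G\varphi\rangle&\ge\frac{W^2}{n^2}\Big(\frac n{2R}-CN^{-2c}n(\log n)^2\Big)-C\frac Wn\ge\frac W{3R}\|\varphi\|^2,\\
\|G\varphi\|^2&\ge\frac{W^2}{2R^2}\ge\frac{nW}{3R^2}\|\varphi\|^2 .
\end{align*}
These bounds hold on a two-dimensional space of vectors $\varphi$, which contains a nonzero vector with $G\varphi=G'\varphi$. This proves (b) and the first half of (a) for $K\ge3R^2$. The left interval gives the second half of (a).

\noindent
3. For (c), we first show that $F$ is tight, using the Cauchy law for boundary values of Herglotz functions (see \cite{aw}). Let $\eta=N^{-1+\epsilon}$, with $0<\epsilon<(1-\alpha)/2$. The function $(F(z)-iR)^{-1}$ is bounded and analytic in the upper half-plane, so
$$
\int\frac{R^2}{F(E+s)^2+R^2}\,\frac{\eta\,ds}{\pi(s^2+\eta^2)}=R\,\Im\frac1{F(E+i\eta)-iR}.
$$
By [L], we have $|F(E+i\eta)|\le2$ w.o.p., and then the right side is at least $1-C/R$. The laws of $H^N$ and $H^N-s$ differ in total variation by at most $|s|\sqrt{nW}$, and $\eta\sqrt{nW}\to0$. It follows that $\E\{R^2/(F^2+R^2)\}\ge1-C/R-o(1)$, which is tightness.

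Given $\F_N$, the variable $F$ is a quadratic polynomial in Gaussian variables. Its fourth moment is therefore at most a constant times the square of its second moment. The Paley--Zygmund inequality gives $\P\{\E\{F^2|\F_N\}>K^2\}\le C\,\P\{F^2>K^2/2\}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:hit}
On $\mathcal A_N(K)$, we have $\P\{d_N(E)\le\delta_N\,|\,\F_N\}\ge c_KN\delta_N$.
\end{lemma}

\begin{proof}
1. Let $\tau:=\|G'v\|^2$. By (d), the function $F(\cdot)$ has no pole in $[E-\delta_N,E+\delta_N]$, and the resolvent identity gives
$$
F(E+\delta_N)\le F-\tfrac23\delta_N\tau,\qquad F(E-\delta_N)\ge F+\tfrac23\delta_N\tau .
$$
A zero of $F(\cdot)$ is an eigenvalue of $H^N$. Thus $|F|\le\frac23\delta_N\tau$ implies $d_N(E)\le\delta_N$.

\noindent
2. We condition on $\F_N$. In an eigenbasis of $PG'P$, the vector $g=\sqrt W\,v$ is standard Gaussian, and
$$
F=Y-\kappa_1g_1^2+\kappa_2g_2^2,
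$$
where $Y$ is independent of $(g_1,g_2)$. By (a) and (c), we may assume that $K^{-1}\le\kappa_1,\kappa_2\le K/\sqrt2$, and then $\E\{Y^2\}\le16K^2$. By (b), there is a unit vector $a$ such that $\tau\ge(N/K)\langle a,g\rangle^2$. We write $a=(a_1,a_2,a')$ and $g=(g_1,g_2,g')$, and choose the signs of the basis vectors so that $a_1,a_2\ge0$.

With probability at least $0.3-0.16$, we have both $\langle a',g'\rangle\ge\|a'\|/2$ and $|Y|\le10K$. Independently, $g_2\in[4K,5K]$ with probability $c_K$. In this case $F$, as a function of $g_1$, has a zero in $[2,C_K]$. Hence, with conditional probability at least $c_KN\delta_N$, we have $g_1\ge1$ and $|F|\le N\delta_N/(6K)$. On the resulting event, $\langle a,g\rangle\ge a_1+a_2+\|a'\|/2\ge\frac12$. So $\tau\ge N/(4K)$, and step 1 applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $S:=\sum_NN\delta_N\one_{\mathcal A_N(K)}$. For every $m$,
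$$
\sum_NN\delta_N\,\P\{\mathcal A_N(K),\,S\le m\}\le m .
$$
Since $\sum N\delta_N=\infty$, these probabilities have lower limit zero. Consequently, $\P\{S\le m\}\le1-\liminf_N\P\{\mathcal A_N(K)\}$. We let $m\to\infty$ and then $K\to\infty$. Lemmas \ref{lem:typical} and \ref{lem:hit} show that $\sum_N\P\{d_N(E)\le\delta_N|\F_N\}=\infty$ almost surely, and L\'evy's lemma completes the proof.
\end{proof}

\section{Size of the union of the spectra}\label{sec:upper}

We use the following bound, whose proof is in section \ref{sec:loc}.

\begin{proposition}\label{prop:loc}
Let $q>0$ and $N\ge N_0(\alpha,q)$. Let $H$ be the restriction of $H^N_\circ$ to an interval $\Lambda$, and let $|E|\le2$. If $x,y\in\Lambda$ and $|x-y|\ge W^2(\log N)^3$, then
$$
\P\{|(H-E)^{-1}_{xy}|>N^{-q}\}\le N^{-q}.
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $\alpha\ge\frac12$, the bound \eqref{eq:upper} follows by summing [W] over $N$. We therefore assume $\alpha<\frac12$.

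\noindent
1. We choose an integer $\ell$ of order $T^{2\alpha}(\log T)^3$ with $\ell\ge2W^2(\log N)^3$ for all $T\le N<2T$. For such an $N$, consider the integers $a$ for which $\Lambda_a:=[(a-1)\ell,(a+2)\ell)$ lies in $[-N,N]$, and let $J_a:=[a\ell,(a+1)\ell)$. The sites in no $J_a$ form an arc $J_*$ across the seam, with at most $4\ell$ sites. Let $\Lambda_*$ be its $\ell$-neighborhood. From now on, $a$ may also take the value $*$.

Each restriction $H_{\Lambda_a}$ has the law of a non-periodic RBM. (For $H^N_\circ$, the restriction to $\Lambda_*$ is a direct sum of two such matrices.) With $G_a:=(H_{\Lambda_a}-E)^{-1}$, we have
$$
(H^N-E)\sum_aG_a\one_{J_a}=1+\sum_a\one_{\Lambda_a^c}H^NG_a\one_{J_a}.
$$
The last sum involves only entries of $G_a$ between sites at distance at least $\ell-L$. By Proposition \ref{prop:loc}, outside an event of probability $T^{-q}$, its norm is at most $\frac12$ for all $T\le N<2T$. Each site lies in at most four of the $\Lambda_a$, so in that case
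$$
\|(H^N-E)^{-1}\|\le2\Big\|\sum_aG_a\one_{J_a}\Big\|\le4\max_a\|G_a\| .
$$
Thus $d_N(E)\le\delta$ forces some $H_{\Lambda_a}$ to have an eigenvalue within $4\delta$ of $E$.

\noindent
2. For $a\ne*$, the matrix $H_{\Lambda_a}$ depends on $N$ only through $L$, and $L$ takes $\mathcal O(T^\alpha)$ values. The distinct matrices of this kind have total size $\mathcal O(T^{1+\alpha})$. The matrices $H_{\Lambda_*}$ have total size $\mathcal O(T\ell)$. Applying [W] once to each distinct matrix proves \eqref{eq:upper}. The almost sure statement follows from the Borel--Cantelli lemma along $T=2^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
1. Fix $\nu'>1$ and put $\delta=T^{-\nu'}$. We divide $[-2,2]$ into intervals with lengths between $\delta/2$ and $\delta$, and apply \eqref{eq:upper}, which holds for all $\alpha$, at their midpoints with $2\delta$ and $q>\nu'$. The expected number of intervals containing an $E$ with $\min_{T\le N<2T}d_N(E)\le\delta$ is $\mathcal O(T^{\nu_\alpha}(\log T)^3)$. If $s>\nu_\alpha/\nu'$, the $s$-th powers of their lengths have an almost surely finite sum over $T=2^k$. Hence $\dim_H\{\nu(E)>\nu'\}\le\nu_\alpha/\nu'$. Letting rational $\nu'$ increase to $\nu$ gives the upper bound.

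\noindent
2. For the lower bound we use, as in \cite{sodin}, the mass transference principle \cite{bv}. If $0<s<1$, $r_k\to0$, and almost every point of an open interval $J$ lies in infinitely many balls $B(x_k,r_k^s)$, then the points of $J$ lying in infinitely many $B(x_k,r_k)$ form a set of dimension at least $s$. We take the centers $\lambda\in\sigma(H^N)$ and the radii $N^{-\nu}$. By Theorem \ref{thm:main} and Fubini's theorem, almost surely $\nu(E)=\nu_\alpha$ for almost every $E\in(-2,2)$. So the hypothesis holds for every $s<\nu_\alpha/\nu$.
\end{proof}

\section{Localization: Band matrices with triangular blocks}\label{sec:loc}

We now prove Proposition \ref{prop:loc}. Assume that $x<y$, and write $G=(H-E)^{-1}$. We divide $\Lambda$ into consecutive intervals $\Lambda_0,\dots,\Lambda_{k+1}$, with $x\in\Lambda_0$, $y\in\Lambda_{k+1}$, $|\Lambda_j|=L$ for $1\le j\le k$, and $k\ge W(\log N)^3$. Then $H-E$ is block tridiagonal, with diagonal blocks $A_j$ and upper blocks $B_j$. For $1\le j<k$, the block $B_j$ is lower triangular. The Schur complements
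$$
D_0:=A_0,\qquad D_j:=A_j-B_{j-1}^TD_{j-1}^{-1}B_{j-1}
$$
are almost surely invertible. The blocks of the vector $\psi:=Ge_y$ satisfy
\begin{equation}\label{eq:recursion}
\psi_{k+1}=D_{k+1}^{-1}e_y,\qquad \psi_j=-D_j^{-1}p_j,\qquad p_j:=B_j\psi_{j+1}.
\end{equation}
We work on the open set $\Omega$ of band matrices for which all $D_j$ are invertible and $G_{xy}\ne0$. On $\Omega$, no $p_j$ vanishes. We call an index $3\le j<k$ \emph{good} if $\|\psi_j\|\le K_0\|p_j\|$, where $K_0$ is a large constant.

\begin{lemma}\label{lem:good}
Outside an event of probability $\mathcal O(N^{-q-1})$, there are at least $c_qk/\log N$ good indices.
\end{lemma}

\begin{proof}
1. There is a constant $s_0>0$ such that, w.o.p., each triangular $B_j$ has at most $L/10$ singular values below $s_0$. To see this, delete its last $b=\lfloor L/20\rfloor$ columns and call the result $B$. The squared distance from a column of $B$ to the span of the later columns has the law of $\chi^2_{b+1}/W$. Hence $\det B^TB\ge c^L$ w.o.p. Since $\|B\|\le C$, at most $L/20$ singular values of $B$ lie below a small enough $s_0$. The claim follows by the min-max principle.

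\noindent
2. Let $V_j$ be spanned by the right singular vectors of $B_{j-1}$ with singular values below $s_0$, so that $\dist(\psi_j,V_j)\le\|p_{j-1}\|/s_0$. Let $\Pi$ be the projection onto $(V_j+B_{j-1}^TV_{j-1})^\perp$. Its rank is at least $4L/5$, and $(V_j,\Pi)$ is independent of $A_j$.

The matrix $A_j+E$ becomes a GOE matrix after adding an independent diagonal matrix, whose norm is $o(1)$ w.o.p. A GOE matrix has independent Gaussian entries between two orthogonal subspaces. The standard bound on the least singular value of a tall Gaussian matrix therefore gives, w.o.p., $\|\Pi A_j\varphi\|\ge c\|\varphi\|$ for all $\varphi\in V_j$. Applying $\Pi$ to the equation $B_{j-1}^T\psi_{j-1}+A_j\psi_j+p_j=0$, we obtain
$$
\|\psi_j\|\le C_1\big(\|p_{j-2}\|+\|p_{j-1}\|+\|p_j\|\big),\qquad3\le j<k .
$$

\noindent
3. We take $K_0=5C_1$. If $j$ is not good, then $\max(\|p_{j-1}\|,\|p_{j-2}\|)\ge2\|p_j\|$. A run of $2m$ such indices ending at $j$ thus produces an $i<j$ with $\|p_i\|\ge2^m\|p_j\|$.

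Let $G^{(j)}$ be the Green's function of $\Lambda_0\cup\dots\cup\Lambda_j$. On that set $\psi=-G^{(j)}p_j$, so $\|p_i\|\le C\|G^{(j)}\|\,\|p_j\|$. By [W], we have $\|G^{(j)}\|\le N^{q+3}$ for all $j\ge 1$, outside an event of probability $\mathcal O(N^{-q-1})$. Every run then has length at most $C_q\log N$.
\end{proof}

The change of variables $(A_j,B_j)_j\mapsto(D_j,B_j)_j$ has Jacobian one. In the new variables, the density is thus proportional to $e^{-U}$, where
$$
U=\frac W4\Big(\Tr H^2+\sum_zH_{zz}^2\Big).
$$
For $3\le j<k$, put $u=u_j:=p_j/\|p_j\|$ and $r=r_j:=D_j^{-1}u$. The index $j$ is good exactly when $\|r\|\le K_0$. Let $\Theta$ be the lower triangular matrix with $\Theta+\Theta^T=uu^T$. Its Hilbert--Schmidt norm is at most one. We define a vector field $X_j$ on $\Omega$ by
\begin{equation}\label{eq:field}
\dot B_j=\Theta B_j,\qquad\dot B_{j-1}=-B_{j-1}\Theta,\qquad\dot D_j=-\Theta^TD_j-D_j\Theta,
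\end{equation}
with all other $D_i$ and $B_i$ held fixed. It preserves the triangular form of the blocks.

\begin{lemma}\label{lem:field}
The field $X_j$ has the following properties.
\begin{enumerate}
\item $X_j\log|G_{xy}|=1$ and $\operatorname{div}X_j=-1$.
\item It moves only the blocks $B_{j-1},A_j,B_j,A_{j+1}$ of $H-E$, and it fixes $u_i$ and $r_i$ for $|i-j|\ge2$.
\item The first two derivatives of $\log\|r_j\|$ along $X_j$ are bounded by a constant.
\item If $\|r_j\|$, the norms of these four blocks, and $\sum_{z\in\Lambda_j\cup\Lambda_{j+1}}H_{zz}^2$ are bounded by a constant, then $|X_jU|+|X_j^2U|\le CW$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:recursion}, $\psi_i$ is fixed for $i>j$, so $\dot p_j=\Theta p_j$. The derivative of $D_j^{-1}$ is $D_j^{-1}\Theta^T+\Theta D_j^{-1}$, and $uu^Tp_j=p_j$. Hence $\dot\psi_j=(1+\Theta)\psi_j$ and $\dot p_{j-1}=p_{j-1}$. It follows that $\dot\psi_i=\psi_i$ for all $i<j$. We also find
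\begin{equation}\label{eq:motion}
\begin{aligned}
\dot u&=(\Theta-\tfrac12)u,&\dot A_j&=-\Theta^TA_j-A_j\Theta,\\
\dot r&=(\Theta+\tfrac12)r,\qquad&\dot A_{j+1}&=B_j^T(ur^T+ru^T)B_j .
\end{aligned}
\end{equation}
This proves (2), (3), and the first part of (1).

\noindent
2. With $\Theta$ frozen, the three linear maps in \eqref{eq:field} have total trace
$$
\sum_{i=1}^L\Theta_{ii}\big(i-(L+1-i)-(L+1)\big)=-\sum_{i=1}^L(L+1-i)u(i)^2 .
$$
Among the moving variables, $\Theta$ depends only on $B_j$, through $p=B_j\psi_{j+1}$. This dependence contributes
$$
\sum_{l\le i}\frac{\partial\Theta_{il}}{\partial p(i)}\,p(l)=\sum_{l\le i}u(l)^2-\|u\|^4=\sum_{l=1}^L(L+1-l)u(l)^2-1 .
$$
The sum of the two expressions is $-1$.

\noindent
3. From \eqref{eq:field} and \eqref{eq:motion},
\begin{align*}
\frac2WX_jU={}&\|B_j^Tu\|^2-\|B_{j-1}u\|^2-\langle u,A_j(A_j+E)u\rangle\\
&+2\langle B_j^Tu,(A_{j+1}+E)B_j^Tr\rangle+\sum_{z\in\Lambda_j\cup\Lambda_{j+1}}H_{zz}\dot H_{zz}.
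\end{align*}
Under the assumptions of (4), the first four terms and their derivatives are bounded. The matrices $\Theta$ and $\dot\Theta$ have bounded Hilbert--Schmidt norms, and hence so do $\dot H$ and $\ddot H$. The Cauchy--Schwarz inequality then bounds the last sum and its derivative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loc}]
1. Let $0\le f\le1$ be smooth, equal to one on $(-\infty,\log K_0]$, and equal to zero on $[\log K_0+1,\infty)$. Put $f_j:=f(\log\|r_j\|)$. With $j$ running over the indices $3\le j<k$ of one parity, define
$$
X:=\sum_jf_jX_j,\qquad S:=\sum_jf_j .
$$
Since $\|\Theta\|\le1$, the quantities $B_j$, $D_j^{\pm1}$, and $\log|G_{xy}|$ remain bounded for bounded times along a trajectory of $X$. So $X$ generates a global flow $\Phi_t$ on $\Omega$. With $\mathcal J_t:=e^{U-U\circ\Phi_t}\det D\Phi_t$, we have $\E\{(\varphi\circ\Phi_t)\mathcal J_t\}=\E\{\varphi\}$ for functions $\varphi\ge0$ on $\Omega$. By Lemma \ref{lem:field}(1),
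$$
\frac d{dt}\log\mathcal J_t=\sum_jh_j\circ\Phi_t,\qquad h_j:=X_jf_j-f_j-f_jX_jU .
$$

\noindent
2. By Lemma \ref{lem:field}(2), the functions $f_j$ and $h_j$ are moved only by the term $f_jX_j$. In particular, $|Xf_j|\le Cf_j$, so $f_j\circ\Phi_t$ is comparable to $f_j$ for $|t|\le1$.

Let $\mathcal R$ be the event that $\|H\|\le C$ and $\sum_{z\in\Lambda_j}H_{zz}^2\le1$ for $1\le j\le k$. It holds w.o.p. We have $\|r_j\|\le eK_0$ wherever $f_j\ne0$. Hence \eqref{eq:field}, \eqref{eq:motion}, and Gronwall's inequality show that the block norms and diagonal sums in Lemma \ref{lem:field}(4) stay bounded for $|t|\le1$ on trajectories starting in $\mathcal R$. On these trajectories, $|Xh_j|\le CWf_j$. Therefore, on $\mathcal R$ and for $0\le t\le1$,
$$
\mathcal J_t\,\mathcal J_{-t}\ge e^{-CWt^2S},\qquad|G_{xy}\circ\Phi_t|\ge e^{ctS}|G_{xy}| .
$$

\noindent
3. We choose $t$ to be a small constant multiple of $1/W$. The Cauchy--Schwarz inequality and [W] give
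\begin{align*}
\E\big\{\one_{\mathcal R}|G_{xy}|^{1/4}e^{cS/W}\big\}
&\le\E\big\{\big(|G_{xy}\circ\Phi_t|^{1/2}\mathcal J_t\big)^{1/2}\mathcal J_{-t}^{1/2}\big\}\\
&\le\E\{|G_{xy}|^{1/2}\}^{1/2}\le CN^{1/4}.
\end{align*}
By Lemma \ref{lem:good}, outside an event of probability $\mathcal O(N^{-q-1})$, we have $S\ge c_qW(\log N)^2$ for at least one of the two parities. Markov's inequality, applied to each parity, yields
$$
\P\{|G_{xy}|>N^{-q}\}\le CN^{(1+q)/4}e^{-c_q(\log N)^2}+\mathcal O(N^{-q-1}),
$$
which is at most $N^{-q}$ for large $N$.
\end{proof}

\end{document}
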